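# Finite-Time Tracking of Lipschitz Optimizers of Degenerate and Nonsmooth Convex Programs over a Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which time-varying convex programs over a graph can be tracked with zero error after a finite time. The established strategy is to follow the root of an optimality condition. We first prove that this strategy does not scale once constraints may be linearly dependent. For a strongly convex quadratic program with Lipschitz data on a path of $n$ agents, every semialgebraic sufficient optimality condition with a continuous solution shares at least $n/2$ variables across one edge. We then give a 1-hop continuous-time protocol that avoids this obstruction. It keeps two real states and a counter per decision variable, and uses no time derivative and no constant of the problem. We assume that the optimizer is continuous and that, near it and uniformly in time, the cost plus some multiple of the constraint violation grows at least as some power of the distance. Under this assumption the gains stop increasing if and only if the optimizer is eventually Lipschitz, and in that case it is tracked exactly after a finite time. Smoothness, strong convexity and independence of the constraints are not required.**

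***Index Terms*—Distributed Time-Varying Optimization, Finite-Time Tracking, Degenerate Constraints, Nonsmooth Analysis, Super-Twisting Algorithm.**

## I. Introduction

Networks that balance flows, dispatch power or route packets must solve optimization problems whose data never stop changing. Santilli, Furchì, Oliva and Gasparri [1], extending [2], showed that agents can follow the solution of such a problem with zero error after a finite time. They write the Karush–Kuhn–Tucker (KKT) conditions as a nonsmooth equation and steer a continuous state onto its root. Their result covers strongly convex quadratic programs with a constant Hessian and a constant constraint matrix of full row rank. It uses 2-hop information and several global constants.

The rank condition is a serious restriction, since conservation laws and capacity limits together usually give more constraints than variables. When active constraints become dependent, the multipliers may jump even though the optimizer stays Lipschitz. A Lipschitz optimizer is clearly necessary for exact tracking at bounded speed. We show that under a mild growth condition it is also sufficient. Our contributions are the following.

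a) Root tracking cannot be repaired by a better optimality condition. For degenerate quadratic programs, any semialgebraic substitute for the KKT system that has continuous solutions may need $\Omega(n)$ variables on a single link (Theorem 1).

b) Under quadratic growth of an exact penalty, a 1-hop protocol with three constant gains tracks a Lipschitz optimizer exactly after an explicit time (Theorem 2).

c) Under growth of any unknown polynomial order, one parameter-free protocol achieves exact tracking with bounded gains precisely when some trajectory of bounded speed does (Theorem 3).

d) The growth condition holds for strongly convex quadratic programs with bounded Lipschitz data and any constant constraint matrix, provided they remain feasible. It also holds for compact semialgebraic families of convex programs with Slater points and unique solutions (Section VI). For the decision variables, this settles the two extensions proposed in [1], namely time-varying matrices and adaptive gains.

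Table I compares the works that achieve exact tracking. The methods in [3]–[6] do so asymptotically, using second-order information and time derivatives of the data. Finite-time results other than [1], [2] concern resource allocation [7], [8] or a quadratic program induced by control barrier functions [9]. Sliding modes are applied to inequality-constrained problems in [10]. For nonsmooth costs [11] and regularized primal-dual dynamics [12], the guarantees are bounds on a residual error. Jumping multipliers are treated in [13] by a centralized path-following method. We know of no earlier finite-time tracking result for general nonsmooth costs or for discontinuous multipliers.

| | Cost | Constraints | Exact tracking |
|---|---|---|---|
| [4], [5] | smooth, strongly convex | smooth, with Slater points | asymptotic |
| [7], [8] | smooth, separable | resource balance | finite time |
| [1], [2] | quadratic, constant Hessian | constant matrix, full row rank | finite time |
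| Theorem 3 (Assumption 2, Lipschitz optimizer) | convex, possibly nonsmooth | convex, possibly dependent | finite time |

TABLE I: Continuous-time methods with exact tracking for constrained problems.

Several ingredients are borrowed. The protocol of Theorem 2 is Levant's super-twisting algorithm [14], applied to the time integral of a subgradient. Its Lyapunov function is of the smooth type used in [15], and a passivity argument for multivariable super-twisting with an uncertain input matrix appears in [16]. Integrated subgradients and conjugate functions are also the tools of dual averaging [17], [18]. Sliding on an exact penalty goes back to [19], and raising a gain until sliding occurs is a standard idea [20]. The exchange step in Theorem 1 comes from the theory of message spaces [21]. What we add is a dissipation inequality that tolerates set-valued and flat nonlinearities, a tuning argument that needs no coordination, and the dimension argument behind the lower bound.

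## II. Notation and Preliminaries

Vectors are written in boldface. The Euclidean norm is $\|\cdot\|$, the $\ell_p$ norm is $\|\cdot\|_p$, and $c^+=\max\{c,0\}$. The symbol $\partial$ denotes the convex subdifferential with respect to $\boldsymbol x$. We set $\mathrm{SIGN}(e)=\{e/|e|\}$ for $e\neq0$ and $\mathrm{SIGN}(0)=[-1,1]$. The graph $\mathcal G=\{\mathcal V,\mathcal E\}$ is undirected with $\mathcal V=\{1,\dots,n\}$, and $\mathcal N_i$ consists of $i$ and its neighbors.

A solution of $\dot{\boldsymbol z}\in F(\boldsymbol z,t)$ is a locally absolutely continuous function that satisfies the inclusion almost everywhere (a.e.).

*Proposition 1 (Existence [22]):* Let $F$ have nonempty compact convex values, be upper semicontinuous in $\boldsymbol z$, measurable in $t$, and bounded on bounded sets. Then a solution starts from every initial condition, and every solution can be continued as long as it stays bounded.

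A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is.

*Proposition 2 (Semialgebraic Sets [23, Ch. 2]):*

1) Projections and closures of semialgebraic sets are semialgebraic.
2) A nonempty semialgebraic set $Y\subseteq\mathbb R^d$ has a dimension in $\{0,\dots,d\}$. With $\dim\emptyset=-1$, the dimension of a finite union is the largest of the dimensions, and $\dim(\overline Y\setminus Y)<\dim Y$.
3) (Łojasiewicz) Let $E,E'\geq0$ be continuous semialgebraic functions on a compact semialgebraic set, with $E'=0$ wherever $E=0$. Then $E\geq\mu(E')^q$ for some $\mu>0$ and $q\geq1$.

Let us also introduce the nonlinearities used by the protocol.

*Definition 1:* An odd increasing bijection $\psi:\mathbb R\to\mathbb R$ is *admissible* if $\psi(e)/e$ is nonincreasing for $e>0$ and $\int_0^1\psi(e)e^{-1}\,de<\infty$. We write
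$$\gamma=\psi^{-1},\qquad \Psi(e)=\int_0^e\psi,\qquad \Gamma(p)=\int_0^p\gamma .$$

Young's inequality gives $|ep|\le\Psi(e)+\Gamma(p)$, with equality when $e=\gamma(p)$. The monotonicity of $\psi(e)/e$ gives
$$\psi(ke)\le k\psi(e),\qquad e\,\psi(e)\le2\Psi(e)\qquad(e\geq0,\ k\geq1).\tag{1}$$

We use the two functions $\psi_2$ and $\psi_\infty$ whose inverses are
$$\gamma_2(p)=p|p|,\qquad \gamma_\infty(p)=p\exp(-|p|^{-1/2}),\quad \gamma_\infty(0)=0.$$
Both are admissible. Indeed, $\gamma(p)/p$ is increasing for $p>0$ in both cases. The substitution $e=\gamma(p)$ turns the integrand of Definition 1 into $p\gamma'(p)/\gamma(p)$, which equals $2$ and $1+\frac12p^{-1/2}$, respectively. Moreover, for every $q\geq1$ there is a constant $C_q$ such that
$$\gamma_\infty(2p)\le C_q\min\{p^q,p\}\qquad(p\geq0).\tag{2}$$

## III. Problem Statement

*Problem 1:* Consider the program
$$\min_{\boldsymbol x\in\mathbb R^n}\ f(\boldsymbol x,t)=f_0(\boldsymbol x,t)+\sum_{i\in\mathcal V}f_i(\boldsymbol x,t)\quad\text{s.t.}\quad c_i(\boldsymbol x,t)\le0,\ \ i\in\mathcal V,$$
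where $f_0$ is differentiable in $\boldsymbol x$. The functions $f_i$, $c_i$ and $\partial f_0/\partial x_i$ involve only the variables $x_j$ with $j\in\mathcal N_i$, and agent $i$ knows them at the current time.

*Problem 2:* Design a protocol with 1-hop messages and a fixed number of states per agent such that, for some finite $T$, the decision variables satisfy $\boldsymbol x(t)=\boldsymbol x^*(t)$ for all $t\geq T$, where $\boldsymbol x^*(t)$ solves Problem 1.

*Remark 1:* Since $c_i$ may be nonsmooth, several constraints can be merged by taking their maximum, and an affine equality can be written as two inequalities. An agent with several variables is treated as several virtual agents. An agent without constraints sets $c_i=-1$.

*Example 1:* A generator must respect two lower limits on its output. It minimizes $x^2/2$ subject to $x\geq2+\sin t$ and $x\geq2-\sin t$. The optimizer $x^*=2+|\sin t|$ is Lipschitz. The multiplier vector alternates between $(x^*,0)$ and $(0,x^*)$, so no continuous state can follow it. For this reason Problem 2, unlike its counterpart in [1], asks only for the decision variables.

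For weights $\beta_i\geq0$, let us define the penalized cost
$$\Phi_{\boldsymbol\beta}(\boldsymbol x,t)=f(\boldsymbol x,t)+\sum_{i\in\mathcal V}\beta_i\,c_i^+(\boldsymbol x,t).$$
A scalar subscript means that all weights are equal.

*Assumption 1:* The functions $f_0,f_i,c_i$ are convex in $\boldsymbol x$, measurable in $t$, and bounded on bounded subsets of $\mathbb R^n\times[0,\infty)$.

*Assumption 2:* There are a continuous feasible path $\boldsymbol x^*(t)$ and constants $\bar\zeta\geq0$, $\mu>0$, $q\geq1$ such that, for all $t$ and all $\boldsymbol x$ with $\|\boldsymbol x-\boldsymbol x^*(t)\|\le1$,
$$\Phi_{\bar\zeta}(\boldsymbol x,t)\geq f(\boldsymbol x^*(t),t)+\mu\|\boldsymbol x-\boldsymbol x^*(t)\|^q.\tag{3}$$

Write $\boldsymbol\delta=\boldsymbol x-\boldsymbol x^*(t)$. By convexity along rays from $\boldsymbol x^*(t)$, Eq. (3) implies
$$\Phi_{\bar\zeta}(\boldsymbol x,t)\geq f(\boldsymbol x^*(t),t)+\mu\min\{\|\boldsymbol\delta\|^q,\|\boldsymbol\delta\|\}\quad\text{for all }\boldsymbol x.\tag{4}$$
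In particular, $\boldsymbol x^*(t)$ is the unique solution of Problem 1.

*Remark 2:* Suppose that $f(\cdot,t)-\mu\|\cdot\|^2$ is convex and that at each time some Lagrange multiplier vector has entries at most $\bar\zeta$. Then $\Phi_{\bar\zeta}$ dominates the Lagrangian, so Eq. (3) holds with $q=2$ for all $\boldsymbol x$. The multipliers need not be unique or continuous.

## IV. Limits of Frozen-Time Optimality Conditions

Example 1 rules out tracking the KKT system. One might still hope for another sparse optimality condition, with extra variables, whose solutions vary continuously. Let us show that no semialgebraic condition of this kind is scalable.

Consider a path with $n=2N$ agents. Agent $i$ owns two variables $x_i,v_i$ and a datum $\theta_i$. With $\omega_i=\omega_{N+i}=2^{-i}$ for $i\le N$, the program is
$$\min\ \sum_{i=1}^{n}\Big(\tfrac12x_i^2+\tfrac12v_i^2+\omega_iv_i\Big)\quad\text{s.t.}\quad v_i\geq\pm(x_i-\theta_i)\ \ (i\le n),\quad x_i=x_{i+1}\ \ (i<n).\tag{5}$$
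Its Hessian is the identity and its constraint matrix is constant. We split the data between the two halves of the path as $\boldsymbol\theta=(\boldsymbol\theta_L,\boldsymbol\theta_R)$.

*Definition 2:* A *condition of width $d$* is a system
$$(\boldsymbol\theta_L,\boldsymbol z_L,\boldsymbol s)\in\mathcal A,\qquad(\boldsymbol\theta_R,\boldsymbol z_R,\boldsymbol s)\in\mathcal B,\tag{6}$$
where $\mathcal A,\mathcal B$ are semialgebraic, $\boldsymbol s\in\mathbb R^d$, and $\boldsymbol z_L,\boldsymbol z_R$ have any finite dimension. It is *sufficient* if, for every $\boldsymbol\theta$ and every solution of Eq. (6), the first entry of $\boldsymbol z_L$ is the optimal value of $x_1$ in Eq. (5).

The vector $\boldsymbol s$ collects everything that the two halves share. The KKT system is a sufficient condition of width two, in which $\boldsymbol s$ consists of $x_N$ and the multiplier of $x_N=x_{N+1}$.

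*Theorem 1:* For every $N\geq1$ there is a periodic Lipschitz signal $\boldsymbol\theta(t)$ with the following property. If a sufficient condition of width $d$ has a solution for $\boldsymbol\theta(t)$ at all large times, with $\boldsymbol s(t)$ continuous, then $d\geq N$.

*Proof:* At the optimum of Eq. (5), all $x_i$ equal a common value $\xi$ and $v_i=|\xi-\theta_i|$. Hence $\xi$ minimizes $\sum_i\big(\frac12\xi^2+\frac12(\xi-\theta_i)^2+\omega_i|\xi-\theta_i|\big)$, and $\xi=0$ if and only if
$$0\in\sum_{i=1}^n\big(\theta_i+\omega_i\,\mathrm{SIGN}(\theta_i)\big).\tag{7}$$
This holds whenever $\boldsymbol\theta=(\boldsymbol a,-\boldsymbol a)$.

*Step 1: Disjoint sets of shared values.* Let $\epsilon=2^{-N}/(2N)$. For a word $w\in\{+1,-1\}^\ell$ with $0\le\ell\le N$, let $C_w$ be the set of $\boldsymbol a\in[-\epsilon,\epsilon]^N$ whose first $\ell$ entries are nonzero with signs $w$ and whose other entries vanish. Let $S_w$ be the set of all $\boldsymbol s$ that occur in a solution of Eq. (6) for $(\boldsymbol a,-\boldsymbol a)$ with some $\boldsymbol a\in C_w$. It is semialgebraic by Proposition 2.

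For $\ell<N$, denote the two one-letter extensions of $w$ by $w+$ and $w-$. We claim that
$$S_{w+}\cap S_{w-}=\emptyset.\tag{8}$$
Suppose that the same $\boldsymbol s$ occurs for $\boldsymbol a\in C_{w+}$ and for $\boldsymbol a'\in C_{w-}$. The left part of the first solution and the right part of the second solve Eq. (6) for $(\boldsymbol a,-\boldsymbol a')$. The first entry of $\boldsymbol z_L$ is zero, so sufficiency implies Eq. (7) for these data. However, every element of the set in Eq. (7) is then at least
$$-2N\epsilon+2\Big(2^{-(\ell+1)}-\sum_{j=\ell+2}^N2^{-j}\Big)=2^{-N}>0.$$
This proves Eq. (8).

*Step 2: The signal.* Let $\mathcal T_w$ be the set of times
$$t=\sum_{j=1}^{\ell}w_j4^{-p_j},\qquad 1\le p_1<\dots<p_\ell\ \text{ integers},$$
so that the empty word gives $\{0\}$. At such a time set $a_j(t)=\epsilon w_j4^{-p_j}$ for $j\le\ell$ and $a_j(t)=0$ for $j>\ell$.

View these sums as base-4 expansions with digits in $\{-1,0,1\}$. If the expansions of $t$ and $t'$ first differ at position $p$, then $|t-t'|\geq4^{-p}/3$ and $|a_j(t)-a_j(t')|\le2\epsilon4^{-p}$. Thus each $a_j$ is well defined and $6\epsilon$-Lipschitz on the union of the sets $\mathcal T_w$. This union lies in $(-\frac13,\frac13)$, so setting $a_j(\pm\frac12)=0$ preserves the Lipschitz constant.

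Extend each $a_j$ to a Lipschitz function on $[-\frac12,\frac12]$ and then with period one. Let $\boldsymbol\theta(t)=(\boldsymbol a(t),-\boldsymbol a(t))$. By construction,
$$\boldsymbol a(\mathcal T_w)\subseteq C_w,\qquad\text{and}\qquad\mathcal T_w\subseteq\overline{\mathcal T_{w+}}\cap\overline{\mathcal T_{w-}}\ \text{ if }\ell<N.\tag{9}$$

*Step 3: Counting dimensions.* After an integer time shift, $\boldsymbol s(t)$ is defined and continuous on $[-\frac12,\frac12]$. Define semialgebraic sets by $Y_w=S_w$ for words of length $N$, and by
$$Y_w=S_w\cap\overline{Y_{w+}}\cap\overline{Y_{w-}}$$
for shorter words. Eq. (9), continuity and backward induction on the length give $\boldsymbol s(\mathcal T_w)\subseteq Y_w$. In particular, no $Y_w$ is empty.

By Eq. (8), a point of $Y_w$ lies outside at least one of $Y_{w+}$ and $Y_{w-}$. Therefore
$$Y_w\subseteq(\overline{Y_{w+}}\setminus Y_{w+})\cup(\overline{Y_{w-}}\setminus Y_{w-}),$$
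and Proposition 2 yields $\dim Y_w<\max\{\dim Y_{w+},\dim Y_{w-}\}$. Applying this $N$ times from the empty word produces a subset of $\mathbb R^d$ of dimension at least $N$. ∎

The bound is attained by $\boldsymbol s=\boldsymbol\theta_R$, that is, by handing over all the data. If each agent stores $D$ variables and its equations involve only agents within $R$ hops, the width is at most $2R(D+1)$. Keeping a continuous state on a semialgebraic sufficient condition therefore requires $R(D+1)\geq n/4$, whatever the gains and even if the future data are known.

## V. Distributed Optimization Algorithm Design

By Theorem 1, the current state of a scalable protocol should not be asked to certify optimality. An exact penalty removes the multipliers from the state, but applying the sign function to its subgradient fails. For example, with the cost $\frac12\|\boldsymbol x\|^2+|x_1-x_2|$, every point with $x_1=x_2\in(-1,1)$ becomes a Filippov equilibrium.

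We apply the sign function to the *time integral* of the subgradient instead. If this integral stays at zero, the subgradient vanishes a.e., which certifies optimality.

Agent $i$ has states $e_i,y_i$ and positive gains $\alpha_i,\beta_i,\eta_i$. For an admissible $\psi$, it runs
$$\begin{aligned}
x_i&=y_i+\psi(e_i),\\
\dot y_i&\in\alpha_i\,\mathrm{SIGN}(e_i),\\
\dot e_i&=-\eta_i\,g_i,\qquad g_i=\frac{\partial f_0}{\partial x_i}(\boldsymbol x,t)+\sum_{j\in\mathcal N_i}g_i^j ,
\end{aligned}\tag{10}$$
where each agent $j$ selects one vector $\boldsymbol g^j\in\partial(f_j+\beta_jc_j^+)(\boldsymbol x,t)$. Agent $j$ sends two scalars, $x_j$ and $g_i^j$, to each neighbor $i$.

The stacked vector $\boldsymbol g$ ranges over $\partial\Phi_{\boldsymbol\beta}(\boldsymbol x,t)$, so Eq. (10) is a differential inclusion in $(\boldsymbol e,\boldsymbol y)$. Our results hold for all its solutions. These include the Filippov solutions obtained from any measurable rule for selecting subgradients.

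### A. Convergence Analysis

*Lemma 1:* Under Assumption 1 and with constant gains, Eq. (10) has a solution from every initial condition, and every solution extends to all later times.

*Proof:* Assumption 1 makes $\partial\Phi_{\boldsymbol\beta}$ upper semicontinuous in $\boldsymbol x$, measurable in $t$ and bounded on bounded sets, so Proposition 1 applies. On a bounded time interval $\boldsymbol y$ is bounded, and hence so is any $\hat{\boldsymbol g}\in\partial\Phi_{\boldsymbol\beta}(\boldsymbol y,t)$. Let $W=\sum_i\Psi(e_i)/\eta_i$. Monotonicity of the subdifferential gives
$$\dot W=-\boldsymbol g^T(\boldsymbol x-\boldsymbol y)\le-\hat{\boldsymbol g}^T(\boldsymbol x-\boldsymbol y)\le C\sum_i|\psi(e_i)|.$$
By Eq. (1), $|\psi(e)|\le\psi(1)+2\Psi(e)$. Thus $\dot W\le C'(1+W)$, and $\boldsymbol e$ stays bounded on the interval. ∎

The analysis rests on the continuously differentiable function
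$$U(e,r)=\Psi(e)+er+\Gamma(2r),$$
with partial derivatives $U_e=\psi(e)+r$ and $U_r=e+2\gamma(2r)$. When $r=y_i-x_i^*$, the derivative $U_e$ is exactly the tracking error. The subgradient therefore enters only through $\boldsymbol g^T(\boldsymbol x-\boldsymbol x^*)$, which convexity bounds from below.

*Lemma 2:* Let $m=\max\{|\psi(e)|,2|r|\}$ and $\delta=\psi(e)+r$. Then
$$\tfrac12\big(\Psi(e)+\Gamma(2r)\big)\le U(e,r)\le\tfrac32\,m\gamma(m).\tag{11}$$
Moreover, if $s\in\mathrm{SIGN}(e)$ and $|\nu|\le\kappa\le\alpha$, then
$$U_r\,(\alpha s-\nu)\le6\alpha\,\gamma(2|\delta|)-(\alpha-\kappa)\gamma(m).\tag{12}$$

*Proof:* Young's inequality gives $|er|\le\frac12(\Psi(e)+\Gamma(2r))$. Since $|e|\le\gamma(m)$, we also have $\Psi(e)+\Gamma(2r)\le\Psi(\gamma(m))+\Gamma(m)=m\gamma(m)$. These two facts prove Eq. (11).

For Eq. (12), suppose first that $er<0$ and $2|r|>|\psi(e)|$. Then $s=e/|e|$ and $m=2|r|$, so
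$$sU_r=|e|-2\gamma(m)\le-\gamma(m),\qquad s(\alpha s-\nu)\geq\alpha-\kappa\geq0.$$
The product of these two quantities is at most $-(\alpha-\kappa)\gamma(m)$, as required.

In all other cases $m\le2|\delta|$. Indeed, if $er\geq0$ then $|\delta|=|\psi(e)|+|r|\geq m/2$, and if $2|r|\le|\psi(e)|$ then $|\delta|\geq|\psi(e)|/2=m/2$. Since $|U_r|\le3\gamma(m)$, the left side of Eq. (12) is at most
$$3(\alpha+\kappa)\gamma(m)=(4\alpha+2\kappa)\gamma(m)-(\alpha-\kappa)\gamma(m),$$
and $(4\alpha+2\kappa)\gamma(m)\le6\alpha\gamma(2|\delta|)$. ∎

Let $\boldsymbol u(t)$ be a Lipschitz path with $|\dot u_i|\le\kappa\le\alpha_i$. Set $V_i=U(e_i,y_i-u_i)/\eta_i$, and let $m_i$ be the corresponding value of $m$. While the gains are constant, the chain rule and Eq. (12) give, a.e.,
$$\dot V_i\le-g_i(x_i-u_i)+\frac{6\alpha_i}{\eta_i}\gamma(2|x_i-u_i|)-\frac{\alpha_i-\kappa}{\eta_i}\gamma(m_i).\tag{13}$$

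We can now solve Problem 2 when the constants are known.

*Theorem 2:* Let Assumptions 1 and 2 hold, with Eq. (3) valid for $q=2$ and all $\boldsymbol x$. Let $\boldsymbol x^*$ be Lipschitz with $\|\dot{\boldsymbol x}^*\|_\infty\le\kappa$ a.e. Let the agents run Eq. (10) with $\psi=\psi_2$ and common gains
$$\alpha>\kappa,\qquad\beta\geq\bar\zeta,\qquad\eta\geq24\alpha/\mu.\tag{14}$$
Then every solution satisfies $\boldsymbol x(t)=\boldsymbol x^*(t)$ for all $t$ beyond a finite time $T$. If $\boldsymbol e(0)=\boldsymbol 0$, then
$$T\le\frac{6\,\|\boldsymbol x(0)-\boldsymbol x^*(0)\|_3}{\alpha-\kappa}.$$

*Proof:* Take $\boldsymbol u=\boldsymbol x^*$ and let $S=\eta\sum_iV_i$. The subgradient inequality and feasibility of $\boldsymbol x^*$ give
$$\boldsymbol g^T\boldsymbol\delta\geq\Phi_\beta(\boldsymbol x,t)-f(\boldsymbol x^*,t)\geq\mu\|\boldsymbol\delta\|^2.$$
We have $\gamma_2(2|\delta_i|)=4\delta_i^2$, and $S\le\frac32\sum_im_i^3$ by Eq. (11). Summing Eq. (13) yields
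$$\dot S\le-(\eta\mu-24\alpha)\|\boldsymbol\delta\|^2-(\alpha-\kappa)\sum_im_i^2\le-(\alpha-\kappa)\big(\tfrac23S\big)^{2/3}.\tag{15}$$
Hence $S=0$ from time $\frac92\big(\frac23S(0)\big)^{1/3}/(\alpha-\kappa)$ onward. By Eq. (11), this means $\boldsymbol e=\boldsymbol 0$ and $\boldsymbol x=\boldsymbol y=\boldsymbol x^*$. If $\boldsymbol e(0)=\boldsymbol 0$, then $S(0)=\frac83\|\boldsymbol\delta(0)\|_3^3$, and $\frac92(16/9)^{1/3}<6$. ∎

Eq. (14) involves no smoothness constant and no rate of change of the data. The bound on $\alpha$ cannot be lowered below the speed of the optimizer, since $\|\dot{\boldsymbol x}\|_\infty\le\alpha$ while $\boldsymbol e=\boldsymbol 0$.

*Remark 3:* For a.e. $t\geq T$ we have $\boldsymbol g=\boldsymbol 0$ and $\boldsymbol g^j\in\partial f_j+\zeta_j\partial c_j$, with $\zeta_j\in[0,\beta]$ and $\zeta_jc_j=0$. The numbers $\zeta_j$ are therefore Lagrange multipliers. They appear only inside the messages $\boldsymbol g^j$, which are free to jump. This is why Theorem 1 does not apply.

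### B. Choice of the Gains

Let us now remove all prior knowledge, including that of the exponent $q$. Each agent holds a counter $k_i$, initially one, and uses
$$\psi=\psi_\infty,\qquad\alpha_i=\beta_i=k_i,\qquad\eta_i=k_i^2.\tag{16}$$
At each integer time $\ell\geq1$, agent $i$ adds one to $k_i$ if
$$e_i(t)\neq0\quad\text{or}\quad c_i(\boldsymbol x(t),t)>0\qquad\text{for some }t\in[\ell-1,\ell).\tag{17}$$
The states are not reset, and the counters are never exchanged. By Lemma 1, solutions exist for all $t\geq0$.

*Theorem 3:* Let Assumptions 1 and 2 hold, with constants unknown to the agents. For every solution of Eqs. (10), (16) and (17), the following are equivalent:

a) $\boldsymbol x^*$ is Lipschitz on some half-line $[t_0,\infty)$;

b) the counters change only finitely many times.

When they hold, there is a finite $T$ such that $\boldsymbol x(t)=\boldsymbol x^*(t)$ for all $t\geq T$.

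*Proof:* Let $\mathcal U$ be the set of agents whose counters tend to infinity. There is a time $t_1$ after which $k_i\geq\bar\zeta$ for $i\in\mathcal U$, while $e_i=0$ and $c_i(\boldsymbol x(t),t)\le0$ for $i\notin\mathcal U$. In both cases $k_ic_i^+\geq\bar\zeta c_i^+$ along the solution. The subgradient inequality and Eq. (4) then give, for a.e. $t\geq t_1$,
$$\boldsymbol g^T\boldsymbol\delta\geq\Phi_{\boldsymbol k}(\boldsymbol x,t)-f(\boldsymbol x^*,t)\geq\mu\min\{\|\boldsymbol\delta\|^q,\|\boldsymbol\delta\|\}.\tag{18}$$

*Step 1: Vanishing of $\boldsymbol e$ implies exact tracking.* Suppose that $\boldsymbol e=\boldsymbol 0$ on $[T,\infty)$ for some $T\geq t_1$. Then $\boldsymbol g=\boldsymbol 0$ a.e. there, and Eq. (18) gives $\boldsymbol\delta=\boldsymbol 0$ a.e. By continuity, $\boldsymbol x=\boldsymbol x^*$ on all of $[T,\infty)$.

If b) holds, then $\mathcal U=\emptyset$ and this argument applies with $T=t_1$. Moreover, $\boldsymbol x^*=\boldsymbol y$ has bounded speed from then on. Thus b) implies both a) and the final claim.

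*Step 2: Dissipation on $\mathcal U$.* Assume a), with $\|\dot{\boldsymbol x}^*\|_\infty\le\kappa$ a.e. after $t_0$, and suppose that $\mathcal U\neq\emptyset$. Increase $t_1$ so that $t_1\geq t_0$ and
$$k_i\geq\max\{2\kappa,\ 6nC_q/\mu\}\qquad(i\in\mathcal U,\ t\geq t_1).$$
Take $\boldsymbol u=\boldsymbol x^*$ in Eq. (13), and define
$$V=\sum_{i\in\mathcal U}V_i,\qquad\rho_i=\frac{\gamma(m_i)}{k_i},\qquad\rho=\sum_{i\in\mathcal U}\rho_i.$$
An agent outside $\mathcal U$ has $e_i\equiv0$, hence $g_i=0$ a.e. It follows that $\sum_{i\in\mathcal U}g_i\delta_i=\boldsymbol g^T\boldsymbol\delta$, however small the gains of the other agents are. Summing Eq. (13) over $\mathcal U$ and using Eqs. (2) and (18), we obtain
$$\dot V\le-\boldsymbol g^T\boldsymbol\delta+\sum_{i\in\mathcal U}\frac6{k_i}\gamma(2\|\boldsymbol\delta\|)-\frac\rho2\le-\frac\rho2.\tag{19}$$
A counter update cannot increase $V$, because $U$ is nonnegative and does not depend on the gains.

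*Step 3: Finite time.* By Eq. (1), $m_i=\psi(k_i\rho_i)\le k_i\psi(\rho_i)$. Eq. (11) then gives $V_i\le\frac32\rho_i\psi(\rho_i)$, and so
$$V\le\tfrac32\rho\,\psi(\rho)\le3\Psi(\rho).$$
Define $z\geq0$ by $3\Psi(z)=V$, so that $z\le\rho$, and let
$$J=\int_0^z\frac{\psi(e)}e\,de.$$
This integral is finite by admissibility. It is an increasing function of $V$, with $dJ/dV=1/(3z)$ for $V>0$. Eq. (19) gives $\dot J\le-\rho/(6z)\le-\frac16$ a.e. while $V>0$. Hence $V$ reaches zero at a finite time $T$ and stays there.

By Eq. (11), $e_i=0$ after $T$ for $i\in\mathcal U$ as well. Step 1 then gives $\boldsymbol x=\boldsymbol x^*$ after $T$, so no constraint is violated. Condition (17) thus fails in every later window, which contradicts $\mathcal U\neq\emptyset$. Therefore a) implies b). ∎

Any trajectory of bounded speed that eventually coincides with $\boldsymbol x^*$ forces a). Under Assumptions 1 and 2, the protocol therefore succeeds whenever a centralized planner with bounded speed and full knowledge of the future could. Theorem 3 gives no a priori bound on $T$, since the optimizer may outrun the current gains at an arbitrarily late time.

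### C. Sampled Implementation

The constant-gain protocol remains accurate under sampling.

*Proposition 3:* In the setting of Theorem 2, suppose that for every radius the subgradients of $\Phi_\beta(\cdot,t)$ on the ball of that radius about $\boldsymbol x^*(t)$ are bounded uniformly in $t$. For every initial condition there are $C$, $T$ and $\tau_0>0$ such that the forward Euler scheme with period $\tau\le\tau_0$ satisfies $\|\boldsymbol x-\boldsymbol x^*\|\le C\tau^{1/4}$ at all sampling times after $T$.

*Proof:* Let $\boldsymbol r=\boldsymbol y-\boldsymbol x^*$. One step changes $(e_i,r_i)$ by $\tau(-\eta g_i,\ \alpha s_i-\nu_i)$, with $s_i\in\mathrm{SIGN}(e_i)$ and $|\nu_i|\le\kappa$. On the compact set $\{S\le S(0)+1\}$ this change is $O(\tau)$. The gradient of $U$ is $\frac12$-Hölder on bounded sets, so the estimates behind Eq. (15) give
$$S_{\rm next}\le S-\tau\lambda S^{2/3}+C_1\tau^{3/2},\qquad\lambda=(\tfrac23)^{2/3}(\alpha-\kappa).$$
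Let $S_\tau=(2C_1\sqrt\tau/\lambda)^{3/2}$. If $S\geq S_\tau$, one step lowers $S^{1/3}$ by at least $\tau\lambda/6$. Otherwise $S_{\rm next}\le S_\tau+C_1\tau^{3/2}$. For small $\tau$ the compact set is therefore invariant, and $S=O(\tau^{3/4})$ after time $6S(0)^{1/3}/\lambda+1$. Finally, Eq. (11) gives $\|\boldsymbol\delta\|=O(S^{1/3})$. ∎

## VI. Applications

Let us verify the assumptions for three classes of problems. The first contains the programs of [1] and the instance of Theorem 1.

*Corollary 1 (Quadratic Programs):* Consider
$$\min\ \tfrac12\boldsymbol x^TQ(t)\boldsymbol x+\boldsymbol\varphi(t)^T\boldsymbol x\quad\text{s.t.}\quad A(t)\boldsymbol x\geq\boldsymbol b(t).$$
Let the program be feasible at all times, with bounded Lipschitz data. Let $Q(t)$ be symmetric and uniformly positive definite with the sparsity of $\mathcal G$, and let each row of $A(t)$ be supported in a fixed set $\mathcal N_i$. Suppose that either

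1) $A$ is constant, of any size and rank; or
2) $A(t)A(t)^T$ is uniformly positive definite.

Then $\boldsymbol x^*$ is Lipschitz, and Theorems 2 and 3 both give exact tracking in finite time.

*Proof:* Take the cost as $f_0$, and let $c_i$ be the maximum of the residuals $b_l-(A\boldsymbol x)_l$ assigned to agent $i$. In both cases, a set $I$ of rows that is independent at one time is uniformly independent at all times. For each such $I$, possibly empty, the functions
$$\boldsymbol\zeta^I=(A_IQ^{-1}A_I^T)^{-1}(\boldsymbol b_I+A_IQ^{-1}\boldsymbol\varphi),\qquad\boldsymbol x^I=Q^{-1}(A_I^T\boldsymbol\zeta^I-\boldsymbol\varphi)$$
are bounded and Lipschitz. On the closed set of times where $\boldsymbol\zeta^I\geq\boldsymbol 0$ and $A\boldsymbol x^I\geq\boldsymbol b$, they satisfy the KKT conditions, so $\boldsymbol x^*=\boldsymbol x^I$.

These finitely many closed sets cover $[0,\infty)$. Indeed, multipliers exist for linear constraints, and by Carathéodory's theorem they can be supported on independent rows. It follows that at every $t$,
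$$\limsup_{t'\to t}\frac{\|\boldsymbol x^*(t')-\boldsymbol x^*(t)\|}{|t'-t|}$$
is at most the largest Lipschitz constant of the $\boldsymbol x^I$. Hence $\boldsymbol x^*$ is Lipschitz. With $\bar\zeta=\sup_{I,t}\|\boldsymbol\zeta^I(t)\|_1$, the function $\Phi_{\bar\zeta}$ dominates the Lagrangian. This gives Eq. (3) with $q=2$ for all $\boldsymbol x$. ∎

The second class needs no curvature at all.

*Corollary 2 (Semialgebraic Programs):* Let Assumption 1 hold, and let $f$ and $c_i$ depend on time through a continuous parameter $\boldsymbol\theta(t)$ in a compact semialgebraic set $\Theta$. Suppose that they are continuous and semialgebraic on $\mathbb R^n\times\Theta$ and convex in $\boldsymbol x$. Suppose also that for each $\boldsymbol\theta\in\Theta$ there are a strictly feasible point and a unique minimizer $\hat{\boldsymbol x}(\boldsymbol\theta)$. Then Assumption 2 holds, and Theorem 3 applies.

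*Proof:* We first show that $\hat{\boldsymbol x}$ is continuous. Let $\boldsymbol\theta_\ell\to\boldsymbol\theta$. By strict feasibility there are points $\boldsymbol u_\ell\to\hat{\boldsymbol x}(\boldsymbol\theta)$ that are feasible for $\boldsymbol\theta_\ell$. Suppose that $\|\hat{\boldsymbol x}(\boldsymbol\theta_\ell)-\boldsymbol u_\ell\|\geq\epsilon>0$ along a subsequence. The point at distance $\epsilon$ from $\boldsymbol u_\ell$ on the segment toward $\hat{\boldsymbol x}(\boldsymbol\theta_\ell)$ is feasible and costs no more than $\boldsymbol u_\ell$. A limit of these points is a second minimizer for $\boldsymbol\theta$, a contradiction.

By compactness there are $\sigma>0$ and finitely many points such that, for each $\boldsymbol\theta$, one of them, say $\bar{\boldsymbol x}$, has all $c_i(\bar{\boldsymbol x},\boldsymbol\theta)\le-\sigma$. Multipliers then exist and satisfy $\sigma\sum_i\zeta_i\le f(\bar{\boldsymbol x},\boldsymbol\theta)-f(\hat{\boldsymbol x}(\boldsymbol\theta),\boldsymbol\theta)$, so they are uniformly bounded. For $\bar\zeta$ strictly above this bound,
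$$E(\boldsymbol x,\boldsymbol\theta):=\Phi_{\bar\zeta}(\boldsymbol x,\boldsymbol\theta)-f(\hat{\boldsymbol x}(\boldsymbol\theta),\boldsymbol\theta)\geq\sum_i(\bar\zeta-\zeta_i)\,c_i^+(\boldsymbol x,\boldsymbol\theta)\geq0.$$
Thus $E=0$ only at feasible minimizers, that is, at $\hat{\boldsymbol x}(\boldsymbol\theta)$. The map $\hat{\boldsymbol x}$ is semialgebraic by Proposition 2. The Łojasiewicz inequality for $E$ and $E'=\|\boldsymbol x-\hat{\boldsymbol x}(\boldsymbol\theta)\|$ on the compact set $\{E'\le1\}$ gives Eq. (3). ∎

The third class is the agreement setting of [3], with local costs that may now be nonsmooth and may jump in time.

*Corollary 3 (Common Decision Vector):* Let $\mathcal G$ be connected, and let agent $i$ have a cost $F_i(\boldsymbol\xi,t)$ as in Assumption 1. Let $F=\sum_iF_i$ have a Lipschitz minimizer $\boldsymbol\xi^*(t)$. Suppose that there are $L$, $\mu_0>0$ and $q\geq1$ such that, for all $t$ and on the unit ball about $\boldsymbol\xi^*(t)$, each $F_i(\cdot,t)$ is $L$-Lipschitz and
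$$F(\boldsymbol\xi,t)\geq F(\boldsymbol\xi^*,t)+\mu_0\|\boldsymbol\xi-\boldsymbol\xi^*\|^q.$$
Give each agent a copy $\boldsymbol x_i$, and set $f_0=0$, $f_i=F_i(\boldsymbol x_i,t)$ and $c_i=\max_{j\in\mathcal N_i}\|\boldsymbol x_i-\boldsymbol x_j\|$. Under the protocol of Theorem 3, all copies equal $\boldsymbol\xi^*(t)$ after a finite time.

*Proof:* Let $P=\sum_ic_i$. Following a simple path shows that $\|\boldsymbol x_i-\boldsymbol x_1\|\le P$ for all $i$. With $\bar\zeta=nL+1$ and $\|\boldsymbol\delta\|\le1$, we get
$$\Phi_{\bar\zeta}(\boldsymbol x,t)\geq F(\boldsymbol\xi^*,t)+\mu_0\|\boldsymbol x_1-\boldsymbol\xi^*\|^q+P.$$
At least one of $\|\boldsymbol x_1-\boldsymbol\xi^*\|$ and $P$ is no smaller than $\|\boldsymbol\delta\|/(2\sqrt n)$. Hence Eq. (3) holds with $\mu=\min\{\mu_0,1\}(2\sqrt n)^{-q}$. ∎

## VII. Conclusions and Future Work

For convex programs whose exact penalty has uniform polynomial growth about a continuous optimizer, exact tracking at bounded speed is possible precisely when the optimizer is eventually Lipschitz. One parameter-free 1-hop protocol achieves it in every such case. By contrast, following the root of a semialgebraic optimality condition can require linearly many variables on one link, already for degenerate quadratic programs.

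Several questions remain open. Our results require a unique optimizer, and we do not know whether a moving set of optimizers can be tracked in the same way. The test (17) assumes exact measurements, so a noisy implementation would need a dead zone and a separate analysis. Finally, we do not claim that the exponent in Proposition 3 is optimal.
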